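\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}_d}
\newcommand{\Sdpp}{\mathbb{S}_d^{++}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\Dc}{\mathcal{D}_c}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Distributionally Robust Formulation\\ of the Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cisneros-Velarde, Oh and Petersen showed that $\ell_p$-penalized estimation of an inverse covariance matrix, and in particular the graphical lasso, is a distributionally robust problem over a Wasserstein ball of measures on symmetric matrices. We prove their theorem in two paragraphs. The upper bound is Jensen's inequality for one real random variable, and a single translation of the sample attains it. All Wasserstein orders and all entrywise $\ell_q$ costs are treated together. The argument needs neither the strong duality used in the original proof nor the description of the means of a Wasserstein ball used in the shortest later route we know, that of Bomze, de Vicente, Lisser and Zhang. It shortens that route while keeping its basic mechanism. We also give brief proofs of the two results behind the robust choice of the regularization parameter, and remove a restriction on the sample size from one of them.
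\end{abstract}

\section{Introduction}

The zeros of the inverse covariance matrix of a Gaussian vector record which pairs of coordinates are independent given all the others. Given centered observations $X_1,\dots,X_n\in\R^d$, the sample covariance $A_n=\frac1n\sum_{i=1}^nX_iX_i^\top$ does not reveal these zeros: it is singular when $n<d$, and otherwise its inverse is typically dense. Penalized estimators are used instead. This paper concerns a theorem that interprets the penalty as protection against a change in the distribution of the data.

\medskip
\noindent\textbf{Distributionally Robust Optimization}:
In distributionally robust optimization (DRO), a parameter is judged by its largest expected loss over an \emph{ambiguity set} of probability measures. When this set is a Wasserstein ball around the empirical measure, the largest expected loss is often the empirical loss plus a norm penalty. Such identities were first obtained through strong duality \citep{MEK18,BKM19,GCK17}. Later treatments reduce to one-dimensional projections \citep{WLM22}, or bound the loss directly and then perturb the data to meet the bound \citep{MRVW22,CLT24}.

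For linear losses, the simplest proof we know is that of \citet[Theorems 2.4 and 2.6]{BVLZ26}. Using Jensen's inequality and translations, they show that the means of the measures in a Wasserstein ball form a norm ball, and they then maximize the loss over that ball.

\medskip
\noindent\textbf{The Graphical Lasso}:
This estimator \citep{YL07,BEA08,FHT08} is the positive definite matrix $K$ that minimizes
\[
\trace(KA_n)-\log|K|+\lambda\sum_{j,k}|k_{jk}|,
\]
where $|K|$ is the determinant. \citet[Section 2.2]{BEA08} observed that this objective is a worst case over entrywise bounded perturbations of $A_n$. The main theorem of \citet[Theorem 2.1]{COP19} says that it is also a worst case over a Wasserstein ball, provided that the matrices $X_iX_i^\top$ are taken as the data. Their proof carries a strong duality theorem over to symmetric matrices and solves the resulting nested optimization problems, separately for order one and for higher orders.

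\medskip
\noindent\textbf{Contributions}:
\begin{itemize}
\item We prove the theorem of \citet{COP19} at full strength from the inequalities of H\"older and Jensen, with no intermediate lemma and no case distinction. Compared with \citet{BVLZ26}, we evaluate the loss \emph{before} taking expectations, so the set of means never has to be determined.
\item We rederive the minimax lemma and the profile function formula of \citet{COP19}. The lemma is proved without a minimax theorem and without the assumption $n>d$.
\end{itemize}
The ingredients are not new. Our upper bound is the standard estimate of a Lipschitz function along a coupling \citep[Chapter 6]{V09}. Matching such a bound with an additive perturbation is the plan that \citet{MRVW22} follow for regression. The translation is the one used by \citet{BVLZ26}, and its effect on $A_n$ is the perturbation of \citet{BEA08}.

Section~\ref{s:main} states the theorem, and Section~\ref{s:selection} states the two companion results. Section~\ref{s:compare} compares the available proofs, and Section~\ref{s:conclusion} concludes. Complete proofs are in the appendix.

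\section{The Distributionally Robust Formulation}
\label{s:main}

We begin with notation. Let $\Sd$ be the space of symmetric $d\times d$ matrices and $\Sdpp$ the set of positive definite ones. All matrix norms are entrywise: $\norm{A}_q$ is the $\ell_q$-norm of the $d^2$ entries of $A$. Likewise $\ip{A}{B}=\sum_{j,k}a_{jk}b_{jk}$, which equals $\trace(AB)$ on $\Sd$. Throughout,
\[
\rho\in[1,\infty),\qquad p,q\in[1,\infty]\ \text{ with }\ \tfrac1p+\tfrac1q=1,\qquad \delta\in[0,\infty),\qquad \lambda=\delta^{1/\rho}.
\]
The points $X_1,\dots,X_n\in\R^d$ are arbitrary. Let $\Pn$ be the empirical measure of the matrices $W_i=X_iX_i^\top$. The graphical loss is
\[
l(W;K)=\ip{K}{W}-\log|K|,\qquad W\in\Sd,\quad K\in\Sdpp,
\]
so that $E_{\Pn}[l(W;K)]=l(A_n;K)$. For a Borel probability measure $P$ on $\Sd$, the optimal transport cost is
\[
\Dc(P,\Pn)=\inf E[c(U,V)],\qquad c(U,V)=\norm{U-V}_q^\rho .
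\]
The infimum is over all \emph{couplings}, that is, random pairs $(U,V)$ with $U\sim P$ and $V\sim\Pn$.

We rely on two textbook facts.
\begin{itemize}
\item[(H)] \emph{H\"older's inequality and its sharpness.} For $x,y\in\R^m$, we have $|x^\top y|\le\norm{x}_p\norm{y}_q$. For each $x$ there is a $z$ with $\norm{z}_q\le1$ and $x^\top z=\norm{x}_p$.
\item[(J)] \emph{Jensen's inequality.} A real random variable $Y$ with $E|Y|^\rho<\infty$ is integrable, and $|EY|^\rho\le E|Y|^\rho$.
\end{itemize}

\begin{theorem}[DRO form of the penalized estimator; \citealp{COP19}]
\label{t:main}
For every $K\in\Sdpp$,
\begin{equation}
\label{e:fixed}
\max_{P:\ \Dc(P,\Pn)\le\delta}E_P[l(W;K)]
=\cL(K):=\trace(KA_n)-\log|K|+\delta^{1/\rho}\norm{K}_p .
\end{equation}
Consequently,
\begin{equation}
\label{e:min}
\min_{K\in\Sdpp}\ \sup_{P:\ \Dc(P,\Pn)\le\delta}E_P[l(W;K)]=\min_{K\in\Sdpp}\cL(K),
\end{equation}
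and the two problems have the same minimizers.
\end{theorem}

The idea is that moving a data point by a distance $r$ raises its loss by at most $r\norm{K}_p$, and the budget allows an average distance of at most $\lambda$. The steepest direction is the same at every point, so moving the whole sample by $\lambda$ in that direction is optimal. For the graphical lasso, where $p=1$ and $q=\infty$, a worst-case measure is the empirical measure of the matrices $W_i+\lambda\operatorname{sign}(K)$, with the sign taken entrywise. These matrices need not be positive semidefinite, which is allowed because the ambiguity set of \citet{COP19} consists of measures on all of $\Sd$.

\begin{remark}
\label{r:exist}
The minima in \eqref{e:min} are attained whenever $\delta>0$ or $A_n$ is invertible. To see this, let $a\ge0$ be the least eigenvalue of $A_n$ and put $\varepsilon=a+\lambda/d>0$. Since $\trace(KA_n)\ge a\trace(K)$ and $\trace(K)\le d\norm{K}_p$, we have $\cL(K)\ge\sum_j(\varepsilon\kappa_j-\log\kappa_j)$, where the $\kappa_j$ are the eigenvalues of $K$. Each summand is bounded below and tends to infinity as $\kappa_j\to0$ or $\kappa_j\to\infty$. Hence the continuous function $\cL$ has compact sublevel sets in $\Sdpp$.

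In the remaining case, $\delta=0$ and $A_nv=0$ for some $v\ne0$. Then $\cL(I+tvv^\top)\to-\infty$ as $t\to\infty$, and \eqref{e:min} holds with both sides read as infima, equal to $-\infty$.
\end{remark}

\section{Consequences for the choice of the regularization parameter}
\label{s:selection}

Following \citet{BKM19}, \citet{COP19} choose $\delta$ so that, with prescribed probability, the ambiguity set contains a measure for which the true inverse covariance matrix is optimal. Two results support this rule. The first shows that the robust estimator is itself optimal for a measure in the ambiguity set. Their Lemma 3.1 obtains the interchange below from a general minimax result, almost surely and for $n>d$. It holds for every sample.

\begin{lemma}[Saddle point and interchange]
\label{l:saddle}
If $\delta>0$ or $A_n$ is invertible, there are $\hat K\in\Sdpp$ and a translate $\hat P$ of $\Pn$ with $\Dc(\hat P,\Pn)\le\delta$ such that
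\begin{equation}
\label{e:saddle}
E_P[l(W;\hat K)]\le E_{\hat P}[l(W;\hat K)]\le E_{\hat P}[l(W;K)]
\end{equation}
whenever $\Dc(P,\Pn)\le\delta$ and $K\in\Sdpp$. For every sample and every $\delta\ge0$,
\begin{equation}
\label{e:swap}
\inf_{K\in\Sdpp}\ \sup_{P:\ \Dc(P,\Pn)\le\delta}E_P[l(W;K)]
=\sup_{P:\ \Dc(P,\Pn)\le\delta}\ \inf_{K\in\Sdpp}E_P[l(W;K)].
\end{equation}
\end{lemma}

The pair $(\hat K,\hat P)$ comes from maximizing a determinant. For $p=1$, this is the dual problem of \citet[Section 2.2]{BEA08}.

The second result evaluates the Robust Wasserstein Profile (RWP) function
\[
R_n(K)=\inf\{\Dc(P,\Pn)\mid E_P[W]=K^{-1}\},
\]
which is the least transport cost needed to make $K$ optimal.

\begin{theorem}[Closed form of the RWP function; \citealp{COP19}]
\label{t:rwp}
For every $K\in\Sdpp$, we have $R_n(K)=\norm{A_n-K^{-1}}_q^\rho$.
\end{theorem}

This formula is in substance the description of the means in \citet[Theorem 2.4]{BVLZ26}; see also \citet[Lemma 7]{ML22} for the Euclidean norm. Neither result of this section is used to prove Theorem~\ref{t:main}.

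\section{Comparison and analysis}
\label{s:compare}

Table~\ref{tab} lists what each route to \eqref{e:fixed} requires. \citet{BVLZ26} work with a general norm on $\R^m$ and express the answer through its dual norm. To deduce \eqref{e:fixed} from their result, one must still compute the dual of $\norm{\cdot}_q$ restricted to $\Sd$, so the last row applies to all three routes.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lccc}
\toprule
Ingredient & Original proof & Bomze et al. & This paper\\
\midrule
Strong duality over measures & yes & no & no\\
Optimization over a multiplier & yes & no & no\\
Separate cases $\rho=1$ and $\rho>1$ & yes & no & no\\
Vector means and $\norm{E\Delta}\le E\norm{\Delta}$ & no & yes & no\\
Set of means, then maximization over it & no & yes & no\\
Scalar Jensen inequality & no & yes & yes\\
Translation of the sample & no & one for each mean & one\\
H\"older with a symmetric extremizer & yes & yes & yes\\
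\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of \eqref{e:fixed}.}
\label{tab}
\end{table}

The saving over the original proof is large. The saving over \citet{BVLZ26} is modest: our proof uses a proper subset of their ingredients, but theirs is already short and also identifies the set of means.

Both inequalities that remain are contained in the identity being proved. Take $n=1$ and $X_1=0$, let $U$ be a random symmetric matrix, and put $\delta=E\norm{U}_q^\rho$, assumed finite. Then \eqref{e:fixed} gives
\[
E\ip{K}{U}\le\norm{K}_p\big(E\norm{U}_q^\rho\big)^{1/\rho}.
\]
With $d=1$, $K=1$ and $U=|Y|$, this yields (J). With $K$ and $U$ diagonal and $U$ deterministic, it is H\"older's inequality for a vector $x$ with positive entries. The general inequality follows by changing signs and passing to limits.

\section{Conclusion}
\label{s:conclusion}

The distributionally robust formulation of the graphical lasso and its $\ell_p$ variants follows from one scalar estimate and one translation. The proof exhibits a worst-case measure, and it explains why the order $\rho$ enters only through $\delta^{1/\rho}$: that measure moves every data point by the same amount. The profile function formula and the minimax interchange have proofs at the same elementary level, for every sample size.

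\appendix

\section{Proofs of the results}

\subsection{Proof of Theorem~\ref{t:main}}

\begin{proof}
Fix $K\in\Sdpp$. Suppose $\Dc(P,\Pn)\le\delta$, and let $(U,V)$ be any coupling of $P$ and $\Pn$ with finite expected cost. By (H), the real random variable $Y=l(U;K)-l(V;K)=\ip{K}{U-V}$ satisfies $|Y|^\rho\le\norm{K}_p^\rho\,c(U,V)$. Since $V$ takes finitely many values, (J) shows that $l(U;K)$ is integrable and that
\[
\big|E_P[l(W;K)]-l(A_n;K)\big|^\rho=|EY|^\rho\le\norm{K}_p^\rho\,E[c(U,V)].
\]
The left side does not depend on the coupling, so it is at most $\norm{K}_p^\rho\,\delta$. Hence $E_P[l(W;K)]\le\cL(K)$.

By (H), there is a matrix $Z$ with $\norm{Z}_q\le1$ and $\ip{K}{Z}=\norm{K}_p$. As $K$ is symmetric, $(Z+Z^\top)/2$ has the same two properties, so we may take $Z\in\Sd$. For $V\sim\Pn$, let $P$ be the law of $U=V+\lambda Z$. Then $\Dc(P,\Pn)\le\norm{\lambda Z}_q^\rho\le\delta$ and $E_P[l(W;K)]=l(A_n;K)+\lambda\norm{K}_p=\cL(K)$. This proves \eqref{e:fixed}, and minimizing over $K$ gives \eqref{e:min}.
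\end{proof}

\subsection{Proof of Lemma~\ref{l:saddle}}

\begin{proof}
Suppose that $\delta>0$ or that $A_n$ is invertible. The compact set
\[
\mathcal T=\{S\in\Sd\mid S\succeq0,\ \norm{S-A_n}_q\le\lambda\}
\]
contains the positive definite matrix $A_n+(\lambda/d)I$. A maximizer $\hat S$ of the determinant on $\mathcal T$ is therefore positive definite. Put $\hat K=\hat S^{-1}$, and let $\hat P$ be the translate of $\Pn$ by $\hat S-A_n$. Then $\Dc(\hat P,\Pn)\le\delta$, and $E_{\hat P}[l(W;K)]=l(\hat S;K)$ for every $K\in\Sdpp$.

If $\mu_1,\dots,\mu_d>0$ are the eigenvalues of $\hat S^{1/2}K\hat S^{1/2}$, then
\[
l(\hat S;K)-l(\hat S;\hat K)=\sum_{j=1}^d(\mu_j-1-\log\mu_j)\ge0 .
\]
This is the right inequality in \eqref{e:saddle}.

For the left inequality, take the symmetric matrix $Z$ of the previous proof for $\hat K$, and put $S=A_n+\lambda Z$. For small $t\ge0$, the matrix $\hat S+t(S-\hat S)$ is positive definite and within distance $\lambda$ of $A_n$, so it lies in $\mathcal T$. The derivative of its log-determinant at $t=0$ is $\ip{\hat K}{S-\hat S}$, which is at most zero by the choice of $\hat S$. By Theorem~\ref{t:main}, every $P$ with $\Dc(P,\Pn)\le\delta$ then satisfies
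\[
E_P[l(W;\hat K)]\le\cL(\hat K)=l(S;\hat K)\le l(\hat S;\hat K).
\]

The right side of \eqref{e:swap} never exceeds the left, and \eqref{e:saddle} gives the opposite inequality. Finally, if $\delta=0$ and $A_n$ is singular, the left side is $-\infty$ by Remark~\ref{r:exist}, and hence so is the right.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rwp}}

\begin{proof}
Put $M=K^{-1}-A_n$. The translate of $\Pn$ by $M$ has mean $K^{-1}$, so $R_n(K)\le\norm{M}_q^\rho$. For the opposite inequality, apply (H) with $p$ and $q$ exchanged to find $\Lambda$ with $\norm{\Lambda}_p\le1$ and $\ip{\Lambda}{M}=\norm{M}_q$. If $E_P[W]=K^{-1}$ and $(U,V)$ is a coupling of $P$ and $\Pn$ with finite expected cost, then (J) and (H) give
\[
\norm{M}_q^\rho=\big|E\ip{\Lambda}{U-V}\big|^\rho\le E[c(U,V)].
\]
Taking the infimum over couplings and over $P$ gives $\norm{M}_q^\rho\le R_n(K)$.
\end{proof}

\end{document}
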